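# Optimal $\ell_p$-norm Robustness of Tree Ensembles: A Dichotomy at $p=1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified defenses for tree ensembles exist for general $\ell_p$ perturbations, but they do not guarantee robustness close to the best possible. We ask whether small ensembles of axis-parallel trees can match the robust error of the best classifier of any kind, after giving up an $\eta$ fraction of the radius. The answer changes at $p=1$. For every fixed $p\in(1,\infty)$, a deterministic algorithm builds such an ensemble for any $n$ examples in dimension $d$, in time polynomial in the input size and $1/\eta$. The ensemble comes with a closed-form certificate at test points. For every $p\in[0,1]$, there are data sets with $d,1/\eta\le\mathrm{poly}(n)$ on which the optimal robust error is zero, while every ensemble with at most $n^{c\log n}$ leaves has robust error at least $1/2-o(1)$. This bound is unconditional and allows arbitrary depths and real leaf values. We match it, up to the constant $c$, for $\ell_1$ and for $\ell_0$ on binary data.

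## 1 Introduction

Small input perturbations can change the predictions of boosted trees and random forests (Kantchelian et al., 2016). The first certified defense for these models addressed the $\ell_\infty$ norm (Andriushchenko & Hein, 2019), where the perturbation ball is a box, just like the region of a leaf. Wang et al. (2020) extended verification and certified training to general $\ell_p$ norms. They identified the main obstacle: for $p<\infty$ the features share one budget, so the ball is no longer a box.

Their work raises a basic question. *Does a model built from boxes have to sacrifice $\ell_p$ robustness?* A high verified error could come from the training algorithm, from the verifier, or from the model class itself. To separate these causes, we compare tree ensembles with the best of all classifiers, on arbitrary data. We obtain two sets of results, summarized in Table 1.

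- **For $p\le1$, the model class is an obstacle.** Near the optimal radius, ensembles can need $n^{\Omega(\log n)}$ leaves to do noticeably better than a constant prediction (Theorem 1). This concerns the true robust error, so no training or verification method avoids it.
- **For $p>1$, it is not.** Certified training has a deterministic approximation scheme that is fully polynomial in the radius loss (Theorem 2). At test points, the certified radius approaches the usual nearest neighbor certificate. For $p=1$, and for $p=0$ on binary data, a variant matches the lower bound (Theorem 3).

**Table 1.** Leaves needed to reach, at radius $(1-\eta)\epsilon$, the optimal robust error at radius $\epsilon$. The lower bounds use $d,1/\eta\le\mathrm{poly}(n)$.

| Norm | Sufficient | Necessary in the worst case |
|---|---|---|
| $p=\infty$ | $O(nd)$ (folklore) | |
| $1<p<\infty$ | $\mathrm{poly}(n,d,1/\eta,\log(2+1/\epsilon))$ (Theorem 2) | |
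| $p=1$ | $n^{O(\log(1/\eta))}\mathrm{poly}(d)$ (Theorem 3) | $n^{\Omega(\log n)}$ (Theorem 1) |
| $0<p<1$ | open | $n^{\Omega(\log n)}$ (Theorem 1) |
| $p=0$, binary data | $n^{O(\log(2\epsilon))}\mathrm{poly}(d)$, even for $\eta=0$ (Theorem 3) | $n^{\Omega(\log n)}$ (Theorem 1) |

Section 2 sets up the problem and reviews earlier work. Section 3 proves the lower bounds, and Section 4 gives the training algorithms. Three supporting propositions are proved in the appendices.

## 2 Background and Related Work

**Background.** A data set $\mathbb S$ consists of $n\ge2$ examples in $[0,1]^d\times\{-1,1\}$. A tree has splits of the form $z_j<\tau$ or $z_j\le\tau$, and real leaf values. An ensemble $F$ is a sum of trees, and its *size* is the total number of leaves. We write $\mathrm{Ball}_p(x,\epsilon)=\{z\in\mathbb R^d:\|z-x\|_p\le\epsilon\}$. Logarithms are to base 2.

**Definition 1 (Optimal robust error).** A function $F$ is *robustly correct* on $(x,y)$ at radius $\epsilon$ if $yF(z)>0$ for all $z\in\mathrm{Ball}_p(x,\epsilon)$. Let $\mathrm{err}_p(F,\epsilon)$ be the fraction of $\mathbb S$ on which this fails. Let $\mathrm{OPT}_p(\epsilon)$ be its minimum over all functions $F:\mathbb R^d\to\mathbb R$.

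A *box sum* is a linear combination of indicators of axis-parallel boxes. An ensemble of size $S$ is a box sum with at most $S$ terms. Conversely, each term of a box sum is a tree with at most $2d+1$ leaves. Boxes are closed under intersection, so the product of box sums with $S$ and $S'$ terms has at most $SS'$ terms. Running times count real operations, including the evaluation and inversion of the explicit univariate functions used below.

**Robustness verification.** Verification is NP-hard for tree ensembles (Kantchelian et al., 2016), and already for stump ensembles when $0<p<\infty$ (Wang et al., 2020). One response is incomplete verification (Chen et al., 2019; Wang et al., 2020). Another is to train only ensembles that are easy to verify (Calzavara et al., 2023, 2026). Our ensembles belong to the second category, since their certificate follows from their construction.

**Certified defense.** Existing defenses boost a bound on the robust loss (Andriushchenko & Hein, 2019; Wang et al., 2020) or smooth stump ensembles (Horváth et al., 2022). Vos & Verwer (2022) find optimal single trees of given depth against box-shaped attacks using integer programming. Moshkovitz et al. (2021) bound the size of single trees on $\ell_\infty$-separated data. Egosi et al. (2025) study the analogous capacity question for ReLU networks. None of these results says whether polynomial-size ensembles can approach $\mathrm{OPT}_p$ for finite $p$.

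We use the known method of *adversarial pruning* (Gottlieb et al., 2014; Yang et al., 2020). Join two oppositely labeled examples if their $\epsilon$-balls meet. The examples on which any $F$ fails form a vertex cover of this bipartite graph. Conversely, some function is robustly correct outside any given cover. Deleting a minimum cover therefore leaves a set $\mathbb S'$ of $(1-\mathrm{OPT}_p(\epsilon))n$ examples.

For $p\ge1$, and for $p=0$ with integer $\epsilon$, two balls meet exactly when their centers are within distance $2\epsilon$. Then $\mathbb S'$ is computable in polynomial time by bipartite matching. For $p=\infty$, one signed box per example of $\mathbb S'$ is an optimal ensemble.

**Threshold circuits.** On binary inputs, an ensemble is a threshold of conjunctions. Related lower bounds are known for the exact nearest neighbor rule (DiCicco et al., 2024) and for intersections of majorities (Sherstov, 2013). Those results prescribe a function on the whole cube, whereas robustness prescribes it only on balls, with opposite labels on disjoint balls. Our proof adapts the weight-growth argument of Beigel (1994). It also uses symmetrization (Minsky & Papert, 1969), random restrictions, and Markov's inequality as in Nisan & Szegedy (1994).

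## 3 Limits on the $\ell_p$-norm Robustness of Tree Ensembles

### 3.1 Tree-by-tree certificates

The boosted tree defenses above are based on the lower bound $\sum_t\min_{z\in\mathrm{Ball}_p(x,\epsilon)}yf_t(z)$, where $f_t$ are the trees. A short argument shows that this bound cannot give the guarantee we seek.

**Proposition 1.** *Let $1\le p<\infty$ and $\mathbb S=\{(\mathbf 0,-1),(\mathbf 1,1)\}$, so that $\mathrm{OPT}_p(\epsilon)=0$ for $\epsilon<d^{1/p}/2$. If every tree has at most $S$ leaves, the tree-by-tree bound cannot certify both examples at radius $(\log S)^{1/p}$.*

*Proof.* Walk down a tree. Whenever a split separates the values $0$ and $1$ of an unassigned feature, assign the value leading to the child with fewer leaves. At other splits, follow the forced branch. At most $\log S$ features are assigned, so the final leaf is reachable from both examples. This holds for every tree, so the two bounds sum to at most zero. ∎

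### 3.2 Arbitrary ensembles for $p\le1$

**Theorem 1.** *Let $N$ be a sufficiently large power of two and $n=2N^2$. There is a data set of $n$ points in $\{0,1\}^d$, with $d\le n^9$, that has the following property. For each $p\in[0,1]$ there is an $\epsilon$ with $\mathrm{OPT}_p(\epsilon)=0$, such that every ensemble $F$ of size at most $N^{(\log N)/100}$ satisfies*
$$\mathrm{err}_p\big(F,(1-n^{-3})\epsilon\big)>\tfrac12-N^{-1/8}.$$

The proof repeatedly forces an average of $F$ to grow in magnitude. By itself, such growth only shows that the leaf values vary greatly. The next proposition, proved in Appendix A, turns it into a bound on size.

**Proposition 2.** *Let $f:\{0,1\}^m\to\mathbb R$ be a sum of at most $S\ge1$ functions, each depending on at most $\omega\ge1$ variables. There is a set $Z$ of at most $5\omega^2(1+\log S)$ variables such that every assignment outside $Z$ extends to a point $x$ with $|f(x)|\ge\|f\|_\infty/(2S^2)$.*

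*Proof of Theorem 1.*

**The data set.** For each *height* $h\in[N]$ there are $N$ positive and $N$ negative examples. We write $a$ for a positive example, $b$ for a negative one, and $h_a,h_b$ for their heights. Put
$$M=N^{12},\qquad T=8N^2M,\qquad t(h)=T/2+hM.$$
For each pair with $h_a\le h_b$, create a separate block $X_{ab}$ of $NM$ bits. For the other pairs, $X_{ab}$ is empty. The *line* of an example is the union of its blocks. Thus two lines meet only if they belong to $a$ and $b$ with $h_a\le h_b$. Let $E\le N^5M$ be the total number of bits, and let $E_a,E_b\le N^3M$ be the line sizes.

There are three groups of features.

1. Each bit has two features. Example $a$ has $(1,0)$ on its line and $(1,1)$ elsewhere. Example $b$ has $(0,1)$ on its line and $(0,0)$ elsewhere.
2. There are $T$ *counter* features, equal to $1$ on positive examples and $0$ on negative examples.
3. Example $a$ has $E_a+t(h_a)$ private features, and $b$ has $E_b+T-t(h_b)$. A private feature equals $1$ only on its owner.

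Then $d=O(N^{17})$, so $d\le n^9$. With $r_0=E+T$, counting the three groups gives
$$\|a-b\|_0=2r_0+2|X_{ab}|+(h_a-h_b)M\ \ge\ 2r_0+M.$$
For $0<p\le1$, the function $\|u-v\|_p^p$ is a metric and equals Hamming distance on binary vectors. Choose $\epsilon^p=r_0+M/4$, or $\epsilon=r_0+M/4$ if $p=0$. Oppositely labeled balls are then disjoint, so $\mathrm{OPT}_p(\epsilon)=0$. Since $n^{-3}(r_0+M/4)\le M/8$, the ball of radius $(1-n^{-3})\epsilon$ around an example contains all binary vectors within Hamming distance $r_0+M/8$.

For $x\in\{0,1\}^E$ and $w\in\{0,1\}^T$, let $z(x,w)$ have $(x_e,1-x_e)$ on each bit $e$, the string $w$ on the counter, and zeros on the private features. Call a bit on the line of $a$ *wrong* if it is $0$, and a bit on the line of $b$ *wrong* if it is $1$. Then
$$\begin{aligned}\|z(x,w)-a\|_0&=r_0+2\,\mathrm{wrong}_a(x)+t(h_a)-|w|,\\ \|z(x,w)-b\|_0&=r_0+2\,\mathrm{wrong}_b(x)+|w|-t(h_b).\end{aligned}$$

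Suppose that $F$ has size at most $S=N^{(\log N)/100}$ and violates the theorem. Call an example *correct* if $F$ is robustly correct on it at radius $(1-n^{-3})\epsilon$. For a correct example with label $y$ and height $h$,
$$\mathrm{wrong}(x)\le M/16\ \text{ and }\ |w|=t(h)\quad\Longrightarrow\quad yF(z(x,w))>0.\tag{1}$$
Call a height *good* if it has at least $N^{7/8}$ correct examples of each label. Any other height has at most $N+N^{7/8}$ correct examples, and in total there are at least $N^2+2N^{15/8}$. Hence at least $N^{7/8}$ heights are good.

**Step 1: low degree in the height.** The function $F(z(x,w))$ is a linear combination of at most $S$ conjunctions of literals. Independently leave each counter variable free with probability $q=1/N$, and otherwise fix it uniformly at random. For one conjunction, let $Y$ count its free counter variables. Each counter literal contributes a factor $(1-q)/2+1/2\le1$ to
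$$\mathbb E\big[\mathbf 1_{\text{not falsified}}\,(2q)^{-Y}\big].$$
So the conjunction survives with $Y\ge k$ with probability at most $(2/N)^k$.

Take $k=\lceil(\log N)/50\rceil$, which gives $S(2/N)^k=o(1)$. The number of variables fixed to either value has mean $T/2-4NM$ and variance at most $T$. We can therefore choose a restriction in which both numbers are at most $T/2-NM$ and every surviving conjunction has $Y<k$. All weights $t(h)$ remain attainable.

Let $P(x,h)$ be the average of $F(z(x,w))$ over the strings $w$ of weight $t(h)$ that agree with the restriction. Suppose that $u$ of the $v$ free variables equal $1$. A product of $j$ distinct free variables then has average $\binom uj/\binom vj$, and $u$ is affine in $h$. Hence $P(x,h)$ is a polynomial of degree at most $k$ in $h$.

**Step 2: a large starting value.** Independently fix each bit of $x$ with probability $N^{-4}$, to a uniformly random value. A conjunction with more than $N^5$ literals in $x$ survives with probability at most $e^{-N/2}$. Each line has at most $M/N$ fixed bits in expectation. By Chernoff and union bounds, we can choose this restriction so that no such conjunction survives and each line has at most $M/32$ fixed bits. From now on, $x$ obeys this restriction.

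Let $\Phi=\max_{x,\,h\in[N]}|P(x,h)|$, attained at a height $h_0$. By (1), $\Phi>0$. Apply Proposition 2 to $P(\cdot,h_0)$ with $\omega=N^5$. It gives a set $Z$ with $|Z|\le M/32$.

Call the unfixed bits outside $Z$ *movable*. To *activate* an example, set all movable bits on its line to $1$ if it is positive, or to $0$ if it is negative. Its line then has at most $M/16$ wrong bits.

**Step 3: low degree in the activations.** Choose the movable bits uniformly at random. Independently, mark each example *available* with probability $1/2$. A *group* consists of the $N$ examples with one height and one label. The lines of a group are disjoint.

Put $K=\lceil3\log(8NS)\rceil=O(\log^2N)$. Consider a conjunction with movable literals on more than $K$ lines of some group. Each of these lines, independently and with probability at least $1/4$, is unavailable and contains a falsified movable literal. Since $2NS(3/4)^K\le1/4$, union and Chernoff bounds give an outcome with two properties:

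- For every such conjunction and group, a movable literal is falsified on an unavailable line of the group.
- Each group of good height has at least $N^{7/8}/4$ available correct examples.

Complete this assignment on $Z$ using Proposition 2. We obtain $x^0$ with
$$|P(x^0,h_0)|\ge\Phi/(2S^2).\tag{2}$$

**Step 4: forced growth.** For an integer interval $J$, let $m(J)$ count its good heights, and put $\pi(J)=m(J)^2/|J|\le m(J)$. We maintain a point $x$, an interval $J$, and a height $h$ in or adjacent to $J$. The point $x$ is obtained from $x^0$ by activating positive examples with heights above $J$ and negative examples with heights below $J$. In particular, *no activated line meets a line whose height is in $J$*.

Start with $(x^0,[N],h_0)$, where $\pi([N])\ge N^{3/4}$. We perform $L=\lfloor(\log N)/8\rfloor$ rounds. Each reduces $\pi$ by a factor of at most $16$, so $\pi(J)\ge N^{1/4}$ throughout. A round has two parts.

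*Moving the height.* Choose a subinterval $J'\subseteq J$ maximizing $\pi$, and let $m=m(J')\ge N^{1/4}$. Among its good heights, let $u_0<\dots<u_k$ have ranks
$$\lceil m/4\rceil+1+j\lceil m/(4k)\rceil,\qquad j=0,\dots,k.$$
For large $N$, each $u_j$ has at least $m/4$ good heights of $J'$ strictly on either side. For $i\ne j$, the interval between $u_i$ and $u_j$ has at least $|i-j|m/(4k)$ good heights and at most $2|u_i-u_j|$ elements. Maximality of $J'$ gives
$$|u_i-u_j|\ge\frac{|J'|(i-j)^2}{32k^2}.$$
Also $|h-u_i|\le|J|$. Lagrange interpolation and $\sum_j(j!(k-j)!)^{-2}\le4^k(e/k)^{2k}$ now give
$$|P(x,h)|\le\big(2^{10}|J|/|J'|\big)^k\max_j|P(x,u_j)|.\tag{3}$$
Let $u$ be a maximizing node, and let $\sigma$ be the sign of $P(x,u)$.

*Activating examples.* Consider the available correct examples with height $u$ and label $-\sigma$. For a binary vector $v$ indexed by them, let $x^v$ be $x$ with the selected examples activated. Put $f(v)=\sigma P(x^v,u)$.

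The unavailable lines of this group still have their values from $x^0$. By Step 3, each conjunction therefore vanishes for all $v$ or depends on at most $K$ entries of $v$. So $f$ has degree at most $K$. Moreover $f(0)>0$, while $f(e_j)<0$ for each unit vector $e_j$ by (1).

Let $\bar f(q)$ be the mean of $f$ under independent Bernoulli($q$) entries. This polynomial has degree at most $K$, and
$$\bar f'(0)=\sum_j\big(f(e_j)-f(0)\big)\le-\tfrac14N^{7/8}f(0).$$
Markov's inequality for polynomials states that $|\bar f'(0)|\le2K^2\max_{[0,1]}|\bar f|$. Thus some $v$ satisfies
$$|P(x^v,u)|\ge\frac{N^{7/8}}{8K^2}|P(x,u)|\ge N^{3/4}|P(x,u)|.\tag{4}$$
Replace $(x,h)$ by $(x^v,u)$. Replace $J$ by the part of $J'$ strictly below $u$ if the group is positive, and by the part strictly above $u$ otherwise. The invariant is preserved, and the new value of $\pi$ is at least $\pi(J')/16$.

**The contradiction.** The intervals are nested, so the ratios $|J|/|J'|$ multiply to at most $N$. By (2)–(4),
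$$\Phi\ \ge\ \frac{\Phi}{2S^2}\,N^{3L/4}\,2^{-10kL}\,N^{-k}.$$
The factor multiplying $\Phi$ on the right has logarithm
$$\Big(\frac3{32}-\frac1{40}-\frac1{50}-\frac1{50}\Big)\log^2N-O(\log N),$$
which is positive for large $N$. This contradicts $\Phi>0$. ∎

## 4 Training Optimally $\ell_p$-robust Tree Ensembles

Let $\mathbb S'$ be the pruned data set from Section 2. If it has only one label, a constant ensemble suffices, so we assume that both labels occur.

**Theorem 2.** *Fix $p\in(1,\infty)$ and $\gamma\in(0,1]$. Given $\mathbb S$, $\epsilon>0$ and $\eta\in(0,1/2]$, a deterministic algorithm builds an ensemble $F$ with the following properties. Its running time and the size of $F$ are $\mathrm{poly}(n,d,1/\eta,\log(2+1/\epsilon))$.*

1. *$\mathrm{err}_p(F,(1-\eta)\epsilon)\le\mathrm{OPT}_p(\epsilon)$.*
2. *Let $x\in[0,1]^d$ and $y\in\{-1,1\}$. Let $u$ and $v$ be the $\ell_p$ distances from $x$ to the nearest examples of $\mathbb S'$ labeled $y$ and $-y$. Then $F$ is robustly correct on $(x,y)$ at radius*
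$$\max\Big\{(1-\eta)\epsilon-u,\ \frac{v-(1+\gamma)u}{2+\gamma}\Big\}$$
*whenever this number is nonnegative.*

The certificate takes $O(nd)$ time to compute. As $\gamma\to0$, its second term tends to $(v-u)/2$, the triangle inequality certificate for the nearest neighbor rule.

**Theorem 3.** *For $p=1$, the guarantee $\mathrm{err}_1(F,(1-\eta)\epsilon)\le\mathrm{OPT}_1(\epsilon)$ can be achieved deterministically for every $\eta\in(0,1/2]$, with time and size $n^{O(\log(1/\eta))}\mathrm{poly}(d)$. For $p=0$, binary data and integer $\epsilon\ge1$, one can achieve $\mathrm{err}_0(F,\epsilon)=\mathrm{OPT}_0(\epsilon)$ with time and size $n^{O(\log(2\epsilon))}\mathrm{poly}(d)$.*

Our box tests estimate quantities only to constant relative accuracy. This is too coarse to compare two distances that differ by a factor $1+\eta$. The main idea is to test *pairs* of oppositely labeled examples, for which constant accuracy is enough.

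### 4.1 Pairs of examples

Let $1\le p<\infty$, and rescale so that $(1-\eta)\epsilon=1$. Every pair $i=(a,b)$ of a positive and a negative example in $\mathbb S'$ then satisfies
$$\|a-b\|_p\ge2(1+\eta).\tag{5}$$
Propositions 3–5 below use no other property of the data. Define
$$G_i(z)=\|z-a\|_p^p+\|z-b\|_p^p-2,\qquad D_i(z)=\|z-b\|_p^p-\|z-a\|_p^p.$$
Write $m_i=(a+b)/2$, $\Delta_i=(b-a)/2$, and
$$\phi(\Delta,t)=|\Delta+t|^p+|\Delta-t|^p-2|\Delta|^p.$$
As a function of $t$, this is even, convex and zero at $0$. We have
$$G_i(z)=g_i+\sum_{j=1}^d\phi(\Delta_{ij},z_j-m_{ij}),\qquad g_i=2\|\Delta_i\|_p^p-2\ge2\eta.\tag{6}$$
All terms in (6) are nonnegative. This lets boxes test the size of $G_i$ at any scale, however small (Appendix B).

**Proposition 3.** *Fix $\kappa\in(1,2]$. For each pair $i$, $s>0$ and $\delta\in(0,1/2]$, one can construct in time $\mathrm{poly}(d,1/\delta)$ a box sum $\mathrm{Near}_{i,s}:\mathbb R^d\to[0,1]$. It is at least $1/2$ where $G_i\le s$, and at most $\delta$ where $G_i>\kappa s$.*

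Let $\alpha(z)=\min_a\|z-a\|_p^p$ and $\beta(z)=\min_b\|z-b\|_p^p$, so that $G^*=\min_iG_i=\alpha+\beta-2\ge2\eta$. Fix a constant $\theta\in(0,1]$ and a bound $\Gamma\ge1$. Call $z$ *decided for $y$* if
$$G^*(z)\le\Gamma\qquad\text{and}\qquad y\big(\beta(z)-\alpha(z)\big)\ge\theta G^*(z).\tag{7}$$
The second condition holds on the unit ball around every example labeled $y$. Indeed, $\alpha\le1$ implies $\beta-\alpha\ge G^*$, and the negative case is symmetric.

The numbers $\|z-a\|_p^p-\alpha$ and $\|z-b\|_p^p-\beta$ are nonnegative and sum to $G_i-G^*$. Hence $|D_i-(\beta-\alpha)|\le G_i-G^*$. At a point decided for $y$, this gives
$$yD_i(z)\ge(1+\theta)G^*(z)-G_i(z).\tag{8}$$
So every pair with $G_i<(1+\theta)G^*$ predicts the correct label through the sign of $D_i$. The factor $1+\theta$ does not depend on $\eta$.

### 4.2 Voting across scales: $\ell_1$ and $\ell_0$

Set $\kappa=1+\theta/8$, $s_\ell=\kappa^\ell$ and $\mathcal L=\{\ell\in\mathbb Z:\eta\le s_\ell\le2\Gamma\}$. Then $|\mathcal L|=O(\log(\Gamma/\eta))$. Each decided point has a level $\ell^*\in\mathcal L$ with $s_{\ell^*-1}<G^*\le s_{\ell^*}$.

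We approximate $D_i/s_\ell$ by stumps. In $D_i$, cap each term $|z_j-a_j|^p$ and $|z_j-b_j|^p$ at $s_{\ell+1}+2$, and round it down to a multiple of $\theta s_\ell/(8d)$. Divide the result by $s_\ell$ and call it $\tilde D_{i,\ell}$. For $\ell\in\mathcal L$, this is a box sum with $O(d^2/\eta)$ terms, and
$$|\tilde D_{i,\ell}|\le3d/\eta\ \text{ everywhere},\qquad|\tilde D_{i,\ell}-D_i/s_\ell|\le\theta/8\ \text{ where }G_i\le s_{\ell+1}.\tag{9}$$
For an interval $\Lambda\subseteq\mathcal L$, we let the pairs vote, with priority to finer scales:
$$H_\ell=\sum_i\mathrm{Near}_{i,s_\ell}\tilde D_{i,\ell},\qquad V_\Lambda=\sum_{\ell\in\Lambda}W^{\max\Lambda-\ell}H_\ell,\qquad W=1+\frac{32n^2}\theta.$$

**Proposition 4.** *Put $\zeta=3n^2d\delta/\eta$, and suppose that $\zeta W^{|\Lambda|}\le\theta/32$. If $z$ is decided for $y$, then $yV_\Lambda(z)\ge-3n^2W^{|\Lambda|}$. If also $\ell^*\in\Lambda$, then $yV_\Lambda(z)\ge\theta/32$.*

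*Proof.* The pairs with $G_i>s_{\ell+1}$ contribute at most $\zeta$ to $H_\ell$ in absolute value. For the other pairs, (8) and (9) give $y\tilde D_{i,\ell}\ge-\kappa-\theta/8\ge-2$. Thus $yH_\ell\ge-2n^2-\zeta$ for all $\ell$. The weights sum to at most $W^{|\Lambda|}$, which proves the first claim.

Now let $\ell\le\ell^*$. A pair with $G_i\le s_{\ell+1}$ satisfies $G_i\le\kappa^2G^*\le(1+\theta/2)G^*$. Hence
$$y\tilde D_{i,\ell}\ge\frac\theta{2\kappa}-\frac\theta8\ge\frac\theta4,$$
and so $yH_\ell\ge-\zeta$. At level $\ell^*$, the minimizing pair has $\mathrm{Near}\ge1/2$, so $yH_{\ell^*}\ge\theta/8-\zeta$. Summing over levels gives
$$yV_\Lambda\ge W^{\max\Lambda-\ell^*}\Big(\frac\theta8-\frac{2n^2}{W-1}\Big)-\zeta W^{|\Lambda|}\ge\frac\theta{32}.\qquad∎$$

*Proof of Theorem 3.* Let $p=1$, and append a zero feature to all examples. For each positive $a$, add a negative example $(a,3)$. For each negative $b$, add a positive example $(b,-3)$. This at most doubles $n$ and preserves (5).

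If $z$ lies in an original unit ball, then $G^*(z,0)\le1+4-2=3$. So $(z,0)$ is decided for the correct label, with $\theta=1$ and $\Gamma=3$. Take $F(z)=V_{\mathcal L}(z,0)$. Proposition 4 applies with $1/\delta=d\,n^{O(\log(1/\eta))}$, which gives the stated bounds.

For $p=0$, oppositely labeled pruned examples have Hamming distance at least $2\epsilon+1$. After division by $\epsilon$, they satisfy (5) in $\ell_1$ with $\eta=1/(2\epsilon)$. The construction above gives an ensemble that is correct on their $\ell_1$ balls of radius $\epsilon$. Compose it with clipping to $[0,1]^d$. Clipping maps each $\ell_0$ ball into the corresponding $\ell_1$ ball, and the preimage of a box under clipping is a box. ∎

### 4.3 Locating the scale: $1<p<\infty$

The quasi-polynomial cost comes from paying a factor $W$ for each of logarithmically many levels. For $p>1$, strict convexity forces a point with small $G_i$ to lie close to the midpoint $m_i$. This allows us to locate $\ell^*$ to within a constant number of levels. For $p=1$ the argument fails, because $G_i$ is constant on the whole box spanned by $a$ and $b$.

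The following proposition is proved in Appendix C.

**Proposition 5.** *Let $1<p<\infty$. There is a constant $c_0\in(0,1/8]$, depending only on $p$, with the following property. For each pair $i$, $s>0$ and $\delta\in(0,1/2]$, one can construct in time $\mathrm{poly}(n,d,1/\delta)$ a box sum $\mathrm{Guard}_{i,s}:\mathbb R^d\to[0,1]$. At every $z$ with $G_i(z)\le s$, it is at least $1/2$ if $G^*(z)\ge s/2$, and at most $\delta$ if $G^*(z)\le c_0s$.*

*Proof of Theorem 2.* Take $\theta=\gamma/3$ and $\Gamma=2^{p+1}d/((1-\eta)\epsilon)^p$, with $\epsilon$ in the original units. Choose a constant integer $C_0$ with $\kappa^{-C_0}\le c_0$, and let $\Lambda_\ell=\mathcal L\cap[\ell+1-C_0,\ell+1]$. Define
$$F=\sum_{\ell\in\mathcal L}\sum_i\mathrm{Near}_{i,s_\ell}\cdot\mathrm{Guard}_{i,s_{\ell+1}}\cdot V_{\Lambda_\ell}.\tag{10}$$
Choose $\delta$ so that
$$\zeta W^{C_0+1}\le\theta/32\qquad\text{and}\qquad3n^4|\mathcal L|W^{C_0+1}\delta<\theta/128.$$
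Since $C_0$ is constant, $1/\delta$ can be taken polynomial. Each term of (10) is a product of three box sums of polynomial size, so $F$ has the stated size and construction time.

Let $z$ be decided for $y$. By Proposition 4, all terms with $\ell^*\in\Lambda_\ell$ contribute nonnegatively to $yF(z)$. For $\ell=\ell^*$ and the minimizing pair, both tests are at least $1/2$, because $s_{\ell+1}/2\le G^*\le s_\ell$. This term contributes at least $\theta/128$.

Suppose that $\ell^*\notin\Lambda_\ell$. If $G_i>s_{\ell+1}$, then $\mathrm{Near}\le\delta$. Otherwise $\ell^*\le\ell+1$, so $\ell^*<\ell+1-C_0$. Then $G^*\le c_0s_{\ell+1}$, and $\mathrm{Guard}\le\delta$. By Proposition 4 and the choice of $\delta$, all these terms together contribute more than $-\theta/128$. Hence $yF(z)>0$.

It remains to check that every point of a ball in part 2 is decided for $y$. Both labels survive pruning, so $2\epsilon<d^{1/p}$, and the radius is at most $d^{1/p}$. The point is therefore within $2d^{1/p}$ of every example, which gives $G^*\le\Gamma$.

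A ball of radius $(1-\eta)\epsilon-u$ lies inside the ball of radius $(1-\eta)\epsilon$ around an example labeled $y$, where (7) holds. The other radius $R$ satisfies $v-R=(1+\gamma)(u+R)$. For $y=1$, this gives $\beta\ge(1+\gamma)\alpha$ throughout the ball, so
$$\beta-\alpha\ge\frac\gamma{2+\gamma}(\alpha+\beta)\ge\theta G^*.$$
The case $y=-1$ is symmetric. This proves part 2, and applying it to the examples of $\mathbb S'$ proves part 1. ∎

## 5 Conclusion

Tree ensembles can always approach optimal $\ell_p$ robustness with size polynomial in the input and $1/\eta$ exactly when $p>1$. In that range, they can also be trained and certified in polynomial time. For $\ell_1$, and for $\ell_0$ on binary data, the worst-case size is $n^{\Theta(\log n)}$ when $d$ and $1/\eta$ may be polynomial in $n$.

These results are theoretical. The exponent in Theorem 2 is large and depends on $p$ and $\gamma$, and the trees can have depth $2d$. Optimality refers to the given data set; at other points we give a certificate but no generalization bound. We leave open the exact dependence on $\eta$ for $p=1$, and matching upper bounds for $0<p<1$ and for $\ell_0$ with real-valued data.

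## A Proof of Proposition 2

We may take $S$ to be the number of summands, and use induction on it. At most $4\omega^2$ variables occur in more than $S/(4\omega)$ summands. Put them in $Z$, and fix them to their values at a maximizer of $|f|$. This preserves $\|f\|_\infty$.

For a remaining variable $e$, let $\partial_ef=f|_{x_e=1}-f|_{x_e=0}$. This has $S_e\le S/(4\omega)$ summands, and $\sum_eS_e\le\omega S$.

If $\sum_e\|\partial_ef\|_\infty\le\|f\|_\infty/2$, then changing one variable at a time from the maximizer shows that $|f|\ge\|f\|_\infty/2$ everywhere, and we are done. This case includes $S=1$.

Otherwise, some $e$ with $S_e\ge1$ satisfies
$$\|\partial_ef\|_\infty\ge\frac{S_e}{2\omega S}\|f\|_\infty\ge2\Big(\frac{S_e}S\Big)^2\|f\|_\infty.$$
Add to $Z$ the variable $e$ and the set given by induction for $\partial_ef$. Every assignment outside $Z$ then has an extension with $|\partial_ef|\ge\|f\|_\infty/S^2$. One of the two values of $x_e$ gives $|f|\ge\|f\|_\infty/(2S^2)$. Finally, since $\log S_e\le\log S-2$,
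$$|Z|\le4\omega^2+1+5\omega^2(1+\log S_e)\le5\omega^2(1+\log S).\qquad∎$$

## B Proof of Proposition 3

We use boxes as distance sketches, in the spirit of Kushilevitz et al. (2000).

**A family of boxes.** Fix the pair $i$, and define
$$\psi_j(t)=\mathrm{sgn}(t-m_{ij})\,\phi(\Delta_{ij},t-m_{ij}),\qquad\rho(z,z')=\sum_j|\psi_j(z_j)-\psi_j(z'_j)|.$$
Each $\psi_j$ is nondecreasing, $\rho$ satisfies the triangle inequality, and $\rho(z,m_i)=G_i(z)-g_i$. List the $2d$ functions $\max\{\pm\psi_j(z_j),0\}$ as $f_1,\dots,f_{2d}$. Then $\rho(z,z')=\sum_h|f_h(z)-f_h(z')|$.

Given $\lambda>0$ and a constant $\nu\in(0,1)$, choose a prime $Q>2d/\nu$ with $Q=O(d)$. For $(u,v)\in\mathbb Z_Q^2$, put $\xi_h=(u+hv)\bmod Q$. Say that $h$ *excludes* $z$ if $\xi_h<\lfloor Q\lambda f_h(z)\rfloor$. The points that no $h$ excludes form a box $B_{u,v}$.

For uniform $(u,v)$, the $\xi_h$ are uniform and pairwise independent. Writing $\mu=\lambda\rho(z,m_i)$, we have
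$$\frac\mu{1+\mu}-\nu\le\Pr[z\notin B_{u,v}]\le\mu.\tag{11}$$
The upper bound is a union bound. The lower bound is trivial if some $\lambda f_h(z)\ge1$. Otherwise, the number of excluding indices has mean $\hat\mu\ge\mu-\nu$ and second moment at most $\hat\mu^2+\hat\mu$. By Cauchy–Schwarz, it is positive with probability at least $\hat\mu/(1+\hat\mu)$.

If $\lambda\rho(z,m_i)\le1/4$ and $\lambda\rho(z',m_i)\le1/4$, we also have
$$\tfrac12\lambda\rho(z,z')-\nu\le\Pr[B_{u,v}\text{ contains exactly one of }z,z']\le\lambda\rho(z,z')+\nu.\tag{12}$$
To see this, let $\mathcal E_h$ be the event that $h$ excludes exactly one of the two points. The probabilities of these events sum to within $\nu$ of $\lambda\rho(z,z')$, which gives the upper bound. Conditional on $\mathcal E_h$, pairwise independence and a union bound show that, with probability at least $1/2$, no other index excludes either point. The resulting events are disjoint for different $h$, which gives the lower bound.

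**Deterministic amplification.** We use the explicit 8-regular expander on $\mathbb Z_Q^2$ (Gabber & Galil, 1981) and the expander Chernoff bound (Gillman, 1998; Healy, 2008). Together they give an absolute constant $c>0$ with the following property. For any vertex set, a random walk with $k$ vertices and a uniform start visits the set with frequency within $\nu$ of its density, except with probability at most $2e^{-c\nu^2k}$.

A walk gives $k$ boxes. Any accept/reject rule based on the membership of $z$ in these boxes is a multilinear polynomial in their indicators. It is therefore a box sum with at most $2^k$ terms. Averaging over all walks shows that the acceptance probability is a $[0,1]$-valued box sum with at most $Q^216^k$ terms. For $k=O(\log(1/\delta))$, it can be written down in time $\mathrm{poly}(d,1/\delta)$.

**The test.** If $g_i>s$, take $\mathrm{Near}_{i,s}=0$. Otherwise set
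$$\chi=\kappa-1,\qquad\lambda=\frac\chi{8s},\qquad\nu=\frac{\chi^2}{64},\qquad\mu_0=\lambda(s-g_i).$$
If $G_i(z)\le s$, the probability in (11) is at most $\mu_0$. If $G_i(z)>\kappa s$, then $\mu\ge\mu_1:=\mu_0+\chi^2/8$, where $\mu_1\le\chi/4$. The probability is then at least $\mu_1-\mu_1^2-\nu\ge\mu_0+3\nu$.

Accept when at most a $\mu_0+\nu$ fraction of the boxes on the walk miss $z$. With $k=O(\log(1/\delta))$, the acceptance probability is the required function. ∎

## C Proof of Proposition 5

Keep the notation $\psi_j,\rho$ for the pair $i$, and let
$$\mathcal R=\{i':g_{i'}\le s/8,\ G_i(m_{i'})\le2s\}.$$
We first find constants $c_0,c_1\in(0,1/8]$, depending only on $p$, such that the following hold whenever $G_i(z)\le s$.

- **(a)** If $i'\in\mathcal R$ and $\rho(z,m_{i'})\le c_1s$, then $G_{i'}(z)<s/2$.
- **(b)** If $G_{i'}(z)\le c_0s$, then $i'\in\mathcal R$ and $\rho(z,m_{i'})\le c_1s/4$.

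The estimates resemble the change-of-shift inequalities used for the $p$-Laplacian (Diening & Kreuzer, 2008).

**A scalar comparison.** For $t\ne0$, the ratio of $\phi(\Delta,t)$ to $t^2(|\Delta|+|t|)^{p-2}$ lies between two positive constants. Indeed, by homogeneity we may assume $|\Delta|+|t|=1$. The ratio is continuous, is positive by strict convexity, and tends to $p(p-1)$ as $t\to0$.

Consequently, for each $K\ge1$ there is $C(K)\ge1$ such that
$$|t'|\le K|t|\ \text{ and }\ |\Delta'-\Delta|\le K|t|\quad\Longrightarrow\quad\phi(\Delta',t')\le C(K)\,\phi(\Delta,t).\tag{13}$$
By monotonicity it suffices to check $|t'|=K|t|$. In that case $|\Delta'|+|t'|$ lies between $1/2$ and $2K$ times $|\Delta|+|t|$.

**Comparing two pairs.** Let $i=(a,b)$ and $i'=(a',b')$, and write $\Delta=\Delta_i$, $\Delta'=\Delta_{i'}$ and $m'=m_{i'}$. Consider also the crossed pairs $(a,b')$ and $(a',b)$. They satisfy (6), and
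$$G_{(a,b')}+G_{(a',b)}=G_i+G_{i'}.$$
For a point $w$, let $\sigma_j$ be the largest distance from $w_j$ to the $j$th coordinates of the four midpoints. Any two of the four pairs satisfy
$$\Delta_{(a_1,b_1)}-\Delta_{(a_2,b_2)}=m_{(a_2,b_1)}-m_{(a_1,b_2)},$$
so their half-differences differ by at most $2\sigma_j$ in coordinate $j$. In each coordinate, apply (13) with the pair attaining $\sigma_j$ on the right side. Summing and using (6) gives
$$\sum_j\phi(\Delta_j,3\sigma_j),\ \ \sum_j\phi(\Delta'_j,3\sigma_j)\ \le\ 2C(3)\big(G_i(w)+G_{i'}(w)\big).\tag{14}$$
Below, $t_j=|z_j-m'_j|$, so that $G_{i'}(z)=g_{i'}+\sum_j\phi(\Delta'_j,t_j)$.

**Proof of (a).** Take $w=m'$, so the right side of (14) is at most $6C(3)s$. Put $\tau=1/(48C(3))$. If $t_j\le\tau\sigma_j$, convexity gives $\phi(\Delta'_j,t_j)\le\tau\phi(\Delta'_j,3\sigma_j)$. These coordinates contribute at most $s/8$ to $G_{i'}(z)$.

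For the other coordinates, (13) gives
$$\phi(\Delta'_j,t_j)\le C(4/\tau)\,\phi(\Delta_j,t_j/2)\le C(4/\tau)\,|\psi_j(z_j)-\psi_j(m'_j)|.$$
The last step uses convexity and the fact that at least half of the segment from $z_j$ to $m'_j$ lies on one side of $m_{ij}$. With $c_1=1/(8C(4/\tau))$, these coordinates also contribute at most $s/8$. Hence $G_{i'}(z)\le3s/8$.

**Proof of (b).** Take $w=z$, so the right side of (14) is at most $4C(3)s$, and $t_j\le\sigma_j$. Coordinates with $\sigma_j=0$ contribute nothing to $\rho(z,m')$. Both $z_j$ and $m'_j$ are within $2\sigma_j$ of $m_{ij}$. On that range, convexity bounds the slope of $\psi_j$ by $\phi(\Delta_j,3\sigma_j)/\sigma_j$. Thus
$$|\psi_j(z_j)-\psi_j(m'_j)|\le\frac{t_j}{\sigma_j}\,\phi(\Delta_j,3\sigma_j).$$
Put $\tau'=c_1/(32C(3))$. The coordinates with $t_j\le\tau'\sigma_j$ contribute at most $c_1s/8$. For the others, (13) bounds the right side by $C(3/\tau')\phi(\Delta'_j,t_j)$. With $c_0=c_1/(8C(3/\tau'))$, they also contribute at most $c_1s/8$.

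So $\rho(z,m')\le c_1s/4$. Moreover $g_{i'}\le c_0s\le s/8$ and $G_i(m')\le G_i(z)+\rho(z,m')\le2s$, so $i'\in\mathcal R$.

**The test.** Use the boxes of Appendix B with $\lambda=1/(8s)$ and $\nu=c_1/256$. Accept if, for every $i'\in\mathcal R$, more than a $12\nu$ fraction of the boxes on the walk contain exactly one of $z$ and $m_{i'}$. For a fixed walk, this rule depends on $z$ only through its membership in the boxes.

Take $k=O(\log(n/\delta))$. For each $z$, with probability at least $1-\delta$, all these frequencies are within $\nu$ of their means. When $G_i(z)\le s$, inequality (12) applies to $z$ and every $m_{i'}$ with $i'\in\mathcal R$.

- If $G^*(z)\ge s/2$, then (a) gives $\rho(z,m_{i'})>c_1s$ for all $i'\in\mathcal R$. Every mean is at least $15\nu$, so the rule accepts with probability at least $1-\delta\ge1/2$.
- If $G^*(z)\le c_0s$, then (b) gives some $i'\in\mathcal R$ whose mean is at most $9\nu$. The rule accepts with probability at most $\delta$.

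The acceptance probability is a box sum with $\mathrm{poly}(n,d,1/\delta)$ terms, and we take it as $\mathrm{Guard}_{i,s}$. ∎
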